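\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{How large must a pilot study be? A fourth-root law for power and sample size calculation with the longitudinal rank sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials in Alzheimer's and Parkinson's disease follow several outcomes over many visits, and the Longitudinal Rank Sum Test (LRST) analyzes them without distributional assumptions. Its power against a clinically specified benefit still depends on the unknown outcome distribution, which must be learned from pilot data. We determine how much pilot data this takes. The power of a trial of $N$ patients can be estimated uniformly consistently from $m$ control patients if and only if $m/N^{1/4}\to\infty$. The only condition is that the variance of a patient's average rank stays away from zero. Smoothness, moments, ties and the number of measurements play no other role. We find the minimax risk, including its exact constant, and an explicit estimator that attains it. No rank test with nontrivial local power allows a pilot of smaller order. The cost of guaranteeing the target power under every distribution changes abruptly at the same threshold. Above it, the guarantee is asymptotically free. Below it, the best possible rule enrolls exactly four times the required number of patients, even when the data are normal.
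\end{abstract}

\section{Introduction}\label{sec:intro}

Alzheimer's disease and Parkinson's disease erode cognition, movement and daily function together, so trials in these conditions record several rating scales at a series of visits. The benefit that such a trial is built to detect is stated in the units of those scales. For the Bapineuzumab (Bapi) 302 trial it was 2.21 points on a cognitive scale and 5.38 points on a disability scale \cite{salloway,xu}. Xu et al.\ \cite{xu} proposed the Longitudinal Rank Sum Test (LRST) for such data, extending the tests of O'Brien \cite{obrien} and Huang et al.\ \cite{huang}. Ghosh, Xu and Luo \cite{ghosh} then gave formulas for its power and sample size. They stressed that the inputs to these formulas depend on distributions that are seldom known, and that power should therefore be estimated from data. This raises a basic question. How many patients must be observed before one can tell, without distributional assumptions, how large the trial has to be?

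For normal outcomes the answer rests on the chi-square law of the pilot variance \cite{browne,kieser}. For the Wilcoxon test, Noether's formula \cite{noether} converts a relative effect into a sample size, and Phaibulpanich \cite{phai} recently bounded the error that such formulas incur by using the null variance. One must first obtain the relative effect, however. Pilot-based methods for planning rank tests use the bootstrap \cite{collings,hamilton,demartini}, estimated versions of asymptotic formulas \cite{chakraborti}, or synthetic data \cite{happ}, and they have been assessed mainly by simulation. For a small shift of a smooth density $f$, the relative effect is proportional to $\int f^2$, whose estimation is well understood under smoothness conditions \cite{schweder,bickel}. We know of no result that gives the necessary pilot size when nothing is assumed, even for one outcome at one visit.

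This article settles that question. Writing $m$ for the size of the pilot and $N$ for the size of the trial, we establish: (1) a dimension-free risk bound for an explicit estimator of power, which is consistent once $m\gg N^{1/4}$; (2) a matching minimax lower bound, with the exact asymptotic constant; (3) the impossibility of estimating the power of any locally sensitive rank test when $m\ll N^{1/4}$; and (4) the exact cost of a distribution-free power guarantee, which is a factor of one in sample size above the threshold and a factor of four below it. By comparison, the estimator in \cite{ghosh} is inconsistent even for $m=N$, and resampling from the pilot's empirical distribution breaks down for $m\ll N^{1/2}$.

The exponent comes from the birthday problem. A shift changes the comparison of two patients only if their scores are close, so the relative effect is a collision probability. A trial of size $N$ is designed for an effect of order $N^{-1/2}$, and a pilot contains about $m^2/2$ pairs. Collision counts are a standard tool for discrete distributions \cite{goldreich,acharya}, and our variance bound extends the inequality $\sum p_i^3\le(\sum p_i^2)^{3/2}$ used there. The effect estimator is that of Happ et al.\ \cite{happ} with self-comparisons removed. For a shift it is also Schweder's window estimator \cite{schweder}, with the shift as bandwidth. The new results are the uniform guarantees and the lower bounds.

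Section~\ref{sec:methods} contains the theory. Section~\ref{sec:overview} sets up the planning problem, Section~\ref{sec:power} treats power estimation, and Section~\ref{sec:size} treats guaranteed sample sizes. Sections~\ref{sec:num} and~\ref{sec:data} give two illustrations, and Section~\ref{sec:concl} discusses limitations. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Overview of the test and the planning problem}\label{sec:overview}

\subsubsection{Test statistic}

With $K$ outcomes and $T$ visits, a patient contributes a vector in $\R^d$, where $d=TK$ and larger values are better. Let $X_1,\dots,X_{n_x}$ and $Y_1,\dots,Y_{n_y}$ be independent control and treatment samples, and let $N=n_x+n_y$. The ratio $\lambda=n_x/n_y$ is fixed, so $N$ runs over the multiples of a block size. Put $\kappa=\lambda/(1+\lambda)^2$ and
\[
h(x,y)=\frac1d\sum_{\ell=1}^d\sgn(y_\ell-x_\ell),\qquad \theta=E\,h(X,Y).
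\]
This $\theta$ is the overall treatment effect, written $\bar\theta$ in \cite{ghosh}. Let $\hat\theta$ be the mean of the array $h(X_i,Y_j)$, and let $\hat a_i$ and $\hat b_j$ be its row and column means minus $\hat\theta$. The LRST statistic, with mid-ranks for ties, is
\[
T_{LRST}=\frac{\hat\theta}{\hat w},\qquad \hat w^2=\frac1{n_x^2}\sum_i\hat a_i^2+\frac1{n_y^2}\sum_j\hat b_j^2 .
\]
The test rejects when $\hat\theta>z_\alpha\hat w$, where $z_\alpha$ is the upper $\alpha$ quantile of the standard normal law. For $d=1$ it is the studentized Wilcoxon test of Brunner and Munzel \cite{bm}, apart from small-sample corrections.

\subsubsection{The design alternative}

The control distribution $F$ on $\R^d$ is unknown and arbitrary. The protocol specifies the benefit by
\[
Y=\bigl(\tau_1(X^*_1),\dots,\tau_d(X^*_d)\bigr),\qquad X^*\sim F,
\]
where each $\tau_\ell$ is strictly increasing and satisfies $\tau_\ell(x)\ge x$. The vector $\tau$ may be random, with a known law, independently of $X^*$. We call this a \emph{rank-preserving benefit}. Examples are a benefit confined to a fraction of responders, and a 25\% slowing of decline, $\tau_\ell(x)=\max(x,0.75x)$. The main example is a \emph{shift}, $Y=X^*+\Delta$ with a fixed $\Delta\in(0,\infty)^d$. All our lower bounds hold already for shifts.

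Let $\cP_N=\cP_N(F)$ be the exact power of the LRST. For a target $\pi\in(\alpha,1)$, let $N^*=N^*(F)$ be the smallest sample size such that $\cP_N\ge\pi$ for all $N\ge N^*$. Define
\[
r(x)=E\,h(X,x),\qquad \sigma^2=\sigma^2(F)=E\,r(X)^2 .
\]
Thus $\sigma^2$ is the variance of a control patient's average rank, scaled to $[-1,1]$. For continuous outcomes, $3\sigma^2$ is the average entry of the Spearman correlation matrix of the $d$ measurements.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\alpha$, $\pi$ and $\lambda$, and never on $d$, $F$ or $\tau$.

\subsubsection{Power and required sample size}

We need a form of the power formula of \cite{ghosh} whose error is uniform in $F$ and $d$. Put $\Psi(s)=\Phi(s-z_\alpha)$ and $\zeta=z_\alpha+\Phi^{-1}(\pi)$.

\begin{lemma}\label{lem:power}
For every $d$, every $F$ and every rank-preserving benefit,
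\begin{align}
\bigl|\cP_N-\Psi(\sqrt{\kappa N}\,\theta/\sigma)\bigr|&\le \frac{C}{\sigma\sqrt N} &&(\sigma>0),\label{eq:be}\\
1-\cP_N&\le \frac{C(\sigma^2+\theta)}{N\theta^2}&&(\theta>0),\label{eq:cheb}\\
|N^*-N_0|&\le \frac{C_0}{\theta},\qquad N_0=\frac{\zeta^2\sigma^2}{\kappa\theta^2}&&(\theta>0),\label{eq:nstar}
\end{align}
where $C_0$ depends only on $\alpha$, $\pi$ and $\lambda$.
\end{lemma}

Appendix~\ref{app:power} contains the proof.

\subsection{Estimation of power from a pilot}\label{sec:power}

\subsubsection{Estimators of the effect and the variance}

The pilot consists of $m\ge5$ independent control patients $V_1,\dots,V_m\sim F$. Define $k(x,x')=d^{-1}\sum_\ell k_\ell(x_\ell,x'_\ell)$, where
\[
k_\ell(u,v)=\tfrac12E_\tau\bigl[\sgn\{\tau_\ell(v)-u\}+\sgn\{\tau_\ell(u)-v\}\bigr].
\]
Then $\theta=E\,k(V_1,V_2)$. For a shift, $k_\ell(u,v)=I(|u-v|<\Delta_\ell)+\frac12I(|u-v|=\Delta_\ell)$. Our estimators are
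\[
\tilde\theta=\binom m2^{-1}\sum_{i<j}k(V_i,V_j),\qquad
\tilde\sigma^2=\frac1m\sum_{i}\Bigl\{\frac1{m-1}\sum_{j\ne i}h(V_j,V_i)\Bigr\}^2 .
\]

\begin{theorem}\label{thm:root}
For every $d$, every $F$ and every rank-preserving benefit,
\begin{equation}\label{eq:var}
\Var\tilde\theta\le\frac{4\theta^{3/2}}m+\frac{2\theta}{m(m-1)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:root}
E\bigl(\tilde\theta^{1/4}-\theta^{1/4}\bigr)^2\le\frac5m,\qquad E(\tilde\sigma-\sigma)^2\le\frac5m .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:root}. The point is that the \emph{fourth root} of the effect is estimable at the parametric rate, however small the effect and however irregular the distribution.

\subsubsection{Accuracy of the estimated power}

We estimate the power by $\tilde\cP=\Psi(\sqrt{\kappa N}\,\tilde\theta/\tilde\sigma)$, with $\tilde\cP=1$ if $\tilde\sigma=0$.

\begin{theorem}\label{thm:upper}
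For every $d$, every $F$ with $\sigma>0$ and every rank-preserving benefit,
\[
E(\tilde\cP-\cP_N)^2\le C\left\{\frac{(N/\sigma^2)^{1/4}}m+\frac1{\sigma^2\min(m,N)}\right\}.
\]
\end{theorem}

Two existing estimators need much more data.

\begin{proposition}\label{prop:old}
(a) Let $\hat\cP=\Phi(T_{LRST}-z_\alpha)$ be the estimator of \cite{ghosh}, computed from all $N$ patients. If $N\sigma^2\to\infty$ and $\cP_N\to\Phi(u)$ for a real $u$, then $\hat\cP$ converges in distribution to $\Phi(u+Z)$, with $Z$ standard normal.

(b) Let $F_m$ be the empirical distribution of the pilot. For a shift, $\cP_N(F_m)\ge1-Cm^2/N$, whatever the data.
\end{proposition}

Both results are proved in Appendix~\ref{app:upper}. Part (a) is the familiar problem with observed power \cite{hoenig}: when the true power is $1/2$, the estimate is asymptotically uniform on $[0,1]$. The normal limit in Theorem~4 of \cite{ghosh} therefore fails in this regime. Its derivation treats comparisons that share a patient as independent. Part (b) shows that resampling from $F_m$ always reports power close to one when $m\ll N^{1/2}$.

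\subsubsection{Minimax risk}

Fix a shift. Let $\cF(\sigma_0)$ be the set of all $F$ with $\sigma(F)\ge\sigma_0$, and define
\[
\cR=\inf_{\hat\cP}\ \sup_{F\in\cF(\sigma_0)}E\{\hat\cP-\cP_N(F)\}^2,
\]
where the infimum is over all estimators based on the pilot, randomized or not. Let $s_*=\{z_\alpha+(z_\alpha^2+3)^{1/2}\}/2$. This is the maximizer of $s^{3/2}\phi^2(s-z_\alpha)$, where $\phi$ is the standard normal density.

\begin{theorem}\label{thm:minimax}
Let $d\ge2$ and $0<\sigma_0\le1/2$.
\begin{enumerate}
\item[(a)] For $5\le m\le cN$, we have $c\rho\le\cR\le C\rho$, where
\[
\rho=\min\left\{1,\ \frac{(N/\sigma_0^2)^{1/4}+\sigma_0^{-2}}m\right\}.
\]
\item[(b)] If $\sigma_0$ is fixed, $m\le N$ and $m/N^{1/4}\to\infty$, then
\[
\cR\sim4s_*^{3/2}\phi^2(s_*-z_\alpha)\,\frac{(\kappa N/\sigma_0^2)^{1/4}}m,
\]
and the maximal risk of $\tilde\cP$ is asymptotically equivalent to $\cR$.
\item[(c)] If $\sigma_0$ and $d$ are fixed and $m/N^{1/4}\to0$, then $\cR\to(1-\alpha)^2/4$. This is the limiting maximal risk of the constant guess $(1+\alpha)/2$.
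\end{enumerate}
\end{theorem}

Part (a) shows that some lower bound on $\sigma$ is unavoidable when $d\ge2$. For the classical Wilcoxon problem no condition at all is needed.

\begin{corollary}\label{cor:one}
For $d=1$, with the supremum taken over all distributions on $\R$, statements (a)--(c) hold with $\sigma_0^2=1/3$.
\end{corollary}

The proofs are in Appendix~\ref{app:minimax}. For $\alpha=0.05$, the constant $4s_*^{3/2}\phi^2(s_*-z_\alpha)$ is about $1.59$.

\subsubsection{Other rank tests}

One might hope that a different rank statistic would be easier to plan for. By a \emph{rank test} we mean any possibly randomized test that depends only on the group labels and the $d$ vectors of pooled mid-ranks. This includes normal-scores tests, weighted and maximum-type versions of the LRST, and rank-based Wald tests.

Call $F$ \emph{regular} if $\sigma(F)>0$ and the total variation distance between $F$ and its translate by $u$ is at most a constant times $\|u\|$. Nonsingular normal and $t$ laws are regular.

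\begin{theorem}\label{thm:all}
Let $F$ be regular with $\sigma(F)>\sigma_0$. There is a constant $C_F$, depending only on $F$ and $\sigma_0$, with the following property. Take any rank test with any group sizes, and write $\beta(G,\Delta)$ for its power at control distribution $G$ and shift $\Delta$. Then for every $\Delta\in(0,1]^d$ and every estimator $\hat\beta$ based on a pilot of size $m$,
\[
\sup_{G\in\cF(\sigma_0)}E_G\bigl|\hat\beta-\beta(G,\Delta)\bigr|\ \ge\ \tfrac14\bigl|\beta(F,\Delta)-\beta(F,0)\bigr|-C_F\,m^2\|\Delta\| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. Suppose a level-$\alpha$ rank test has limiting power above $\alpha$ at $F$ against shifts of order $N^{-1/2}$. The theorem shows that its power cannot be estimated uniformly consistently when $m\ll N^{1/4}$. The LRST therefore attains the smallest order of pilot size possible for such a test.

\subsection{Sample size calculation with guaranteed power}\label{sec:size}

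An investigator may be content with a sample size that is safely large enough. Fix a shift and $\gamma\in(0,1)$. Call a rule $\hat N\in(0,\infty]$ based on the pilot \emph{reliable} if
\[
\Pr_F\{\hat N\ge N^*(F)\}\ge1-\gamma\quad\text{for every distribution $F$ on $\R^d$.}
\]
With confidence $1-\gamma$, every trial with at least $\hat N$ patients then has power at least $\pi$.

We construct such a rule by also counting pairs that are close on a coarser scale. Let $B=\lceil1/(m\|\Delta\|)\rceil$, and let $\tilde\theta_B$ be the estimator $\tilde\theta$ computed with the kernels $k_\ell(u,v)=\{1-|u-v|/(B\Delta_\ell)\}_+$. With $\epsilon_m=\{15/(m\gamma)\}^{1/2}$, put
\[
\theta_-^{1/4}=\max\bigl\{0,\ \tilde\theta^{1/4}-\epsilon_m,\ B^{-1/4}(\tilde\theta_B^{1/4}-\epsilon_m)\bigr\},\qquad
\tilde N=\frac{\zeta^2(\tilde\sigma+\epsilon_m)^2}{\kappa\theta_-^2}+\frac{C_0}{\theta_-},
\]
and set $\tilde N=\infty$ if $\theta_-=0$.

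\begin{theorem}\label{thm:four}
\begin{enumerate}
\item[(a)] The rule $\tilde N$ is reliable for every $m\ge5$, $d$ and $\Delta$.
\item[(b)] Along any sequence of problems with $\sigma$ bounded away from zero, $N^*\to\infty$ and $m/(N^*)^{1/4}\to\infty$, we have $\tilde N/N^*\to1$ in probability.
\item[(c)] Fix a regular $F$ and $\mu\in(0,\infty)^d$. Let $\Delta=\delta\mu$ with $\delta\to0$, and suppose that $m\to\infty$ and $m/(N^*)^{1/4}\to0$. Then $\tilde N/N^*\to4$ in probability. No reliable rule does better: for every sequence of reliable rules $\hat N$ and every $\varepsilon>0$,
\[
\liminf\ \Pr_F\{\hat N\ge(4-\varepsilon)N^*(F)\}\ge1-\gamma .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:four}. The lower bound applies at each regular $F$, so the fourfold cost is paid even when the data are in fact normal.

The reason is as follows. If scores lie on a grid whose spacing slightly exceeds $\Delta$, the shift does nothing but break ties. This gives half the effect obtained under a smooth density, and hence four times the sample size. A pilot with no close pairs cannot exclude a suitably irregular grid of this kind. One-sided confidence bounds for density functionals need no smoothness \cite{donoho}, but the theorem shows that they cannot remove this cost.

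\section{Numerical Study}\label{sec:num}

We evaluate the bounds in the Bapi 302 design of \cite{ghosh}. All figures come from closed-form expressions, and no simulation is involved. There are two outcomes and six visits, with shifts $2.21t/6$ and $5.38t/6$ at visit $t$. Normal margins with the standard deviations listed in \cite{ghosh} give $\theta=0.1055$. The sample size reported there for 80\% power and $\lambda=2/3$ is 318.

Table~\ref{tab:sd} compares ways of learning $\theta$. The two-arm column is the large-sample standard deviation $\sigma/\sqrt{\kappa m}$ of $\hat\theta$, with $\sigma$ obtained by setting $N_0=318$. That estimator makes no use of the protocol's shift. The next column is the bound \eqref{eq:var}, which holds for every $F$ with this value of $\theta$. For normal margins with densities $f_\ell$, the function $g_\ell(x)=Ek_\ell(x,X_\ell)$ satisfies $Eg_\ell(X_\ell)^2\le4\Delta_\ell^2\int f_\ell^3$ by H\"older's inequality. This replaces $\theta^{3/2}$ in \eqref{eq:var} by $0.00182$, whatever the dependence between measurements. The last column is the bias $(1-\theta)/m$ of $\theta(F_m)$.

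\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$m$ & SD of two-arm & SD bound for $\tilde\theta$, & SD bound for $\tilde\theta$, & Bias of\\
 & estimate & any $F$ & normal margins & $\theta(F_m)$\\
\midrule
30 & 0.138 & 0.069 & 0.022 & 0.030\\
100 & 0.076 & 0.037 & 0.010 & 0.009\\
300 & 0.044 & 0.021 & 0.005 & 0.003\\
\bottomrule
\end{tabular}
\caption{Estimation of the design effect $\theta=0.1055$ from $m$ patients. SD denotes standard deviation, and entries are rounded.}
\label{tab:sd}
\end{table}

At $m=30$, self-comparisons inflate the expected effect by 28\%. An inflation of this size lowers $N_0$ by 39\%.

\section{Real Data Analysis}\label{sec:data}

Happ et al.\ \cite{happ} plan a toxicity study from eight placebo values of relative kidney weight: 5.37, 5.50, 5.63, 5.78, 6.05, 6.48, 6.62 and 6.65. The relevant shift is 0.30. Nine of the 28 pairs differ by less than 0.30, so $\tilde\theta=9/28=0.321$. Treating the eight values as the population, as those authors explicitly do, adds eight self-comparisons and gives $\theta(F_m)=26/64=0.406$. If the values are viewed as a sample, the unbiased estimate raises $N_0$ by a factor of $1.60$ at a given $\sigma$. Eight observations are too few for a guarantee, and $\tilde N$ is infinite here.

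\section{Conclusion}\label{sec:concl}

A rank test can be planned, as well as carried out, without distributional assumptions. The pilot must grow faster than the fourth root of the trial size, and no locally sensitive rank test can manage with a smaller order. Below this threshold the power cannot be learned, although it can still be guaranteed by enrolling four times as many patients.

These results have limits. The constants $C$ and $C_0$ have not been evaluated. The rule $\tilde N$ rests on Markov's inequality and is too conservative for small pilots. The lower bounds use distributions that are irregular on the scale of the shift, so they do not bind an investigator who can assume a known degree of smoothness. Benefits truncated at the ceiling of a scale are not rank-preserving and are not covered. Natural next steps are to find the exact cost of a guarantee when $m/(N^*)^{1/4}$ has a finite positive limit, and to allow dropout that depends on treatment.

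\appendix

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $z=z_\alpha$. The proof of \eqref{eq:be} works for any fixed real $z$.

\subsection{Decomposition and proof of \eqref{eq:cheb}}

Put $a(x)=Eh(x,Y)-\theta$, $b(y)=r(y)-\theta$ and $w^2=Ea(X)^2/n_x+Eb(Y)^2/n_y$. The kernel $h$ is antisymmetric and $Y\ge X^*$ coordinatewise. Hence $r(Y)-r(X^*)$ and $a(X)+\theta+r(X)$ are both nonnegative with mean $\theta$. Since $r$ and $a+\theta$ take values in $[-1,1]$, both $Ea(X)^2$ and $Eb(Y)^2$ are within $2\theta+\theta^2\le3\theta$ of $\sigma^2$. Therefore
\begin{equation}\label{eq:w}
|\kappa Nw^2-\sigma^2|\le3\theta .
\end{equation}

Write $h(X_i,Y_j)=\theta+a_i+b_j+e_{ij}$ with $a_i=a(X_i)$ and $b_j=b(Y_j)$. The $e_{ij}$ are centered and uncorrelated, with variance at most one. Using bars for means, we have $\hat\theta=\theta+\bar a+\bar b+\bar e$ and $\|\bar e\|_2\le C/N$. Also $\hat a_i-a_i=\bar e_{i\cdot}-\bar a-\bar e$ has $L^2$ norm at most $C/\sqrt N$, and the same holds for $\hat b_j-b_j$.

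Define $w_0$ like $\hat w$, with $a_i,b_j$ in place of $\hat a_i,\hat b_j$. The Euclidean triangle inequality gives $\|\hat w-w_0\|_2\le C/N$. Since $Ew_0^2=w^2$ and $\Var(w_0^2)\le Cw^2/N^2$, we also have $\|w_0-w\|_2\le C/N$. Thus
\begin{equation}\label{eq:what}
\|\hat w-w\|_2\le C/N .
\end{equation}
It follows that $\|\hat\theta-z\hat w-\theta\|_2\le C(w+1/N)$. Chebyshev's inequality and \eqref{eq:w} give
\[
1-\cP_N\le C\left\{\frac{\sigma^2}{N\theta^2}+\frac1{N\theta}+\frac1{(N\theta)^2}\right\}.
\]
The last term can be dropped because the left side is at most one. This proves \eqref{eq:cheb}.

\subsection{Proof of \eqref{eq:be}}

Let $\nu=1/(\sigma\sqrt N)$ and $s=\sqrt{\kappa N}\theta/\sigma$. We may assume $\nu\le1$. If $\theta>\sigma^2/6$, then $1-\cP_N\le C\nu^2$ by \eqref{eq:cheb}, and $1-\Psi(s)\le C/s^2\le C\nu^2$, so we are done. Assume now that $\theta\le\sigma^2/6$. Then $w\asymp\sigma/\sqrt N$ and $1/(Nw)\asymp\nu$.

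We use Theorem~2.1 of Chen and Shao \cite{chenshao}. Let $W=\sum\xi_i$, where $\xi_i$ is a centered function of the $i$th of finitely many independent observations and $\sum E\xi_i^2=1$. Let $R$ be a function of all the observations, and let $R_i$ be a function of all but the $i$th. Then
\[
\sup_t|\Pr(W+R\le t)-\Phi(t)|\le6.1\sum E|\xi_i|^3+E|WR|+\sum E|\xi_i(R-R_i)| .
\]

Let $\check w=\max(\hat w,w/2)$. By \eqref{eq:what}, $\Pr(\check w\ne\hat w)\le C\nu^2$. Take $W=(\bar a+\bar b)/w$ and $R=\{\bar e-z(\check w-w)\}/w$. Then $\hat\theta>z\check w$ if and only if $W+R>z-\theta/w$. We have $|\xi_i|\le C\nu$ and $\|R\|_2\le C\nu$, so the first two error terms are at most $C\nu$.

For the third term, replace one patient by an independent copy and mark the new quantities with a prime. Then $\|\bar e-\bar e'\|_2\le CN^{-3/2}$. That patient's own $\hat a_i$ or $\hat b_j$ changes by at most $4$, and each of the others changes by at most $C/N$. All of them have $L^2$ norm at most $C(\sigma+N^{-1/2})\le C\sigma$. Hence $\|\hat w^2-\hat w'^2\|_2\le C\sigma/N^2$. Since $|\check w-\check w'|\le|\hat w^2-\hat w'^2|/w$, we obtain $\|R-R'\|_2\le C\nu/\sqrt N$. Let $R_i$ be the conditional expectation of $R$ given the other patients. By Cauchy--Schwarz, the third term is at most $(\sum\|R-R_i\|_2^2)^{1/2}\le C\nu$.

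We have shown that $|\cP_N-\Psi(\theta/w)|\le C\nu$. By \eqref{eq:w}, $\theta/w\ge s/2$ and $|\theta/w-s|\le Cs\theta/\sigma^2\le Cs^2\nu$. Since $s^2\sup_{u\ge s/2}\Psi'(u)$ is bounded, \eqref{eq:be} follows.

\subsection{Proof of \eqref{eq:nstar}}

Put $t=\theta/\sigma^2\in(0,\infty]$, and let $t_0\le1$ be a constant to be chosen. If $t\ge t_0$, then $N_0\le C/(t_0\theta)$, and \eqref{eq:cheb} gives the same bound for $N^*$.

If $t<t_0$, then \eqref{eq:be} gives $|\cP_N-\Psi(\zeta\sqrt{N/N_0})|\le Ct$ for all $N\ge N_0/2$. We have $\Psi(\zeta)=\pi$ and $\Psi'(\zeta)>0$. So, for a large constant $A$ and then a small $t_0$, the power exceeds $\pi$ for all $N\ge N_0(1+At)$, and it is below $\pi$ for $N_0/2\le N\le N_0(1-At)$. Finally, $N_0t=\zeta^2/(\kappa\theta)$. Rounding to a block size is absorbed in the constant because $\theta\le1$. \qed

\section{Proof of Theorem~\ref{thm:root}}\label{app:root}

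\subsection{An inequality for Robinson kernels}

A symmetric kernel or matrix is \emph{Robinson} if $k(x,x')\le k(y,y')$ whenever $x\le y\le y'\le x'$.

\begin{lemma}\label{lem:rob}
Let $k:\R^2\to[0,1]$ be a measurable Robinson kernel, and let $V,V'$ be independent with a common law. Put $\theta=Ek(V,V')$ and $g(x)=Ek(x,V)$. Then $Eg(V)^2\le\theta^{3/2}$ and $\sup g\le2\theta^{1/2}$.
\end{lemma}

\begin{proof}
We first show that an $n\times n$ Robinson matrix with entries in $\{0,1\}$ satisfies $Q\le S^{3/2}$, where $S$ is the sum of its entries and $Q$ is the sum of its squared row sums. We use induction on $n$. A zero last row can be deleted. Otherwise the last row has ones exactly in positions $n-l,\dots,n$, for some $l\ge0$. Delete the last row and column, and let $s^2$ be the sum of the remaining entries, so that $S=s^2+2l+1$.

Let $I=\{n-l,\dots,n-1\}$, and let $H$ be the set of indices $i<n-l$ whose row has a one in a column of $I$. By the Robinson property, the blocks $I\times I$ and $H\times H$ consist of ones. If $H\times I$ contains $e$ ones, then $e\le l|H|$. For $l\ge1$ this gives
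\[
s^2\ge l^2+2e+|H|^2\ge(l+e/l)^2 .
\]
Thus $s\ge l$, and the row sums of the reduced matrix over $I$ total $l^2+e\le ls$. Both conclusions are trivial for $l=0$. Restoring the last row and column adds one to each of these $l$ row sums and creates a new row sum $l+1$. By the induction hypothesis,
\[
Q\le s^3+2ls+l+(l+1)^2 .
\]
The right side equals $(s^2+2l+1)^{3/2}$ at $s=l$. For $s\ge l$, the derivative in $s$ of $(s^2+2l+1)^{3/2}$ minus the right side is
\[
\frac{3s(2l+1)}{(s^2+2l+1)^{1/2}+s}-2l\ \ge\ \frac{3s(2l+1)}{2s+1}-2l\ \ge\ l\ \ge\ 0 .
\]
This completes the induction.

A Robinson matrix with entries in $[0,1]$ is an average of the indicator matrices of its upper level sets, and these are Robinson. By Minkowski's inequality and the concavity of $x^{3/4}$, it too satisfies $Q^{1/2}\le S^{3/4}$. Apply this to the matrix $k(V_{(i)},V_{(j)})$ of a sorted sample of size $n$. By the law of large numbers for V-statistics, $Q/n^3\to Eg(V)^2$ and $S/n^2\to\theta$. This proves the first claim.

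If $y$ and $y'$ lie on the same side of $x$, then $k(x,y)k(x,y')\le k(y,y')$. Hence $E\{k(x,V)I(V\ge x)\}$ and $E\{k(x,V)I(V\le x)\}$ are each at most $\theta^{1/2}$, which proves the second claim.
\end{proof}

\subsection{The effect estimator}

Each $k_\ell$ is Robinson with values in $[0,1]$. Averaging preserves this property, so it suffices to check it for a fixed $\tau_\ell$. For $x<x'$, the value $k_\ell(x,x')$ is $1$, $\frac12$ or $0$ according as $\tau_\ell(x)$ is above, equal to or below $x'$. On the diagonal, $k_\ell(x,x)=I\{\tau_\ell(x)>x\}$.

Let $x\le y\le y'\le x'$ with $x<x'$. If $y<y'$, the Robinson inequality follows from $\tau_\ell(y)-y'\ge\tau_\ell(x)-x'$. Suppose $y=y'$ and $k_\ell(x,x')>0$. Then $\tau_\ell(y)\ge\tau_\ell(x)\ge x'\ge y$. The first inequality is strict if $y>x$, and the last is strict if $y=x$. So $k_\ell(y,y)=1$.

Now let $g(x)=Ek(x,V_1)$ for the averaged kernel $k$. Lemma~\ref{lem:rob}, Minkowski's inequality and concavity give
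\begin{equation}\label{eq:g}
Eg(V_1)^2\le\theta^{3/2},\qquad \sup g\le2\theta^{1/2}.
\end{equation}
The variance formula for a U-statistic is
\[
\Var\tilde\theta=\frac{4(m-2)\Var g(V_1)+2\Var k(V_1,V_2)}{m(m-1)} .
\]
Together with $Ek^2\le\theta$, it yields \eqref{eq:var}.

If $\theta^{1/2}\le5/(2m)$, then $E(\tilde\theta^{1/4}-\theta^{1/4})^2\le E\tilde\theta^{1/2}+\theta^{1/2}\le2\theta^{1/2}\le5/m$. Otherwise we use $|\tilde\theta^{1/4}-\theta^{1/4}|\le|\tilde\theta-\theta|/\theta^{3/4}$. By \eqref{eq:var}, the mean square is then at most $4/m+0.8/(m-1)$, which is at most $5/m$ for $m\ge5$.

\subsection{The variance estimator}

Let $\sigma_m^2=m^{-1}\sum r(V_i)^2$. Given $V_i$, the $i$th inner average in $\tilde\sigma^2$ has mean $r(V_i)$ and variance at most $1/(m-1)$. By the Euclidean triangle inequality, $\|\tilde\sigma-\sigma_m\|_2^2\le1/(m-1)$. If $\sigma=0$, then $\sigma_m=0$. If $\sigma>0$, then $\|\sigma_m-\sigma\|_2^2\le\Var(\sigma_m^2)/\sigma^2\le1/m$. Hence $E(\tilde\sigma-\sigma)^2\le4/(m-1)\le5/m$. \qed

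\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:old}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $L=\sqrt{\kappa N}/\sigma$ and $s=L\theta$. The functions $\Psi(u)$ and $u\Psi'(u)$ are bounded, so $|\tilde\cP-\Psi(L\tilde\theta)|\le C|\tilde\sigma/\sigma-1|$. By \eqref{eq:be} and \eqref{eq:root},
\begin{equation}\label{eq:split}
\|\tilde\cP-\cP_N\|_2\le\|\Psi(L\tilde\theta)-\Psi(s)\|_2+\frac C{\sigma\sqrt{\min(m,N)}} .
\end{equation}
The map $u\mapsto\Psi(u^4)$ is Lipschitz. So the first term is at most $CL^{1/4}\|\tilde\theta^{1/4}-\theta^{1/4}\|_2\le C(L^{1/2}/m)^{1/2}$. \qed

\subsection{The leading constant}

We record a sharper bound for later use. It needs the estimate
\begin{equation}\label{eq:fourth}
E(\tilde\theta-\theta)^4\le C(\theta/m^6+\theta^3/m^2).
\end{equation}
To prove it, expand the fourth power as a sum over four pairs of indices, viewed as the edges of a multigraph. A term vanishes if one edge shares no vertex with the others. Each remaining multigraph has $j$ vertices with $2\le j\le6$, and there are at most $Cm^j$ terms with $j$ vertices.

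Bound $|k-\theta|$ by $k+\theta$. This kernel is at most $2$ and has mean $2\theta$, and by \eqref{eq:g} its conditional mean given one argument is at most $3\theta^{1/2}$. Keep a spanning forest, bound the other factors by $2$, and integrate out leaves until one edge remains in each component. Each term is then at most $C\theta^{j/2}$. The total is at most $Cm^{-8}\sum_{j=2}^6(m\theta^{1/2})^j$, which gives \eqref{eq:fourth}.

Next, for $u,s\ge0$,
\[
|\Psi(u)-\Psi(s)-\Psi'(s)(u-s)|\le C(u-s)^2/(1+s)^2 .
\]
This follows from Taylor's formula if $s\le1$ or $|u-s|\le s/2$. Otherwise it follows from the boundedness of $\Psi$ and $s\Psi'(s)$.

Put $\varepsilon^2=L^{1/2}/m$. By \eqref{eq:var} and \eqref{eq:fourth},
\[
E(L\tilde\theta-s)^2\le4s^{3/2}\varepsilon^2+3s\varepsilon^4,\qquad E(L\tilde\theta-s)^4\le C(s\varepsilon^{12}+s^3\varepsilon^4).
\]
Inserting these in \eqref{eq:split}, we obtain for $\varepsilon\le1$ and $m\le N$
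\begin{equation}\label{eq:sharp}
\|\tilde\cP-\cP_N\|_2\le2s_*^{3/4}\Psi'(s_*)\,\varepsilon+C\varepsilon^2+\frac C{\sigma\sqrt m}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:old}}

For (a), the bound \eqref{eq:be} shows that $s\to u+z_\alpha$. Applying \eqref{eq:be} with an arbitrary critical value shows that $T_{LRST}$ converges in distribution to $N(u+z_\alpha,1)$.

For (b), a shift has $k(x,x)=1$. Hence $\theta(F_m)=(1-1/m)\tilde\theta+1/m\ge1/m$, and \eqref{eq:cheb} applies. \qed

\section{Hidden rounding}\label{app:round}

The following construction places a regular distribution on a random grid in a way that a small pilot cannot detect. A regular $F$ has bounded marginal densities $f_\ell$, as one sees by applying the definition to half-spaces. For $a\in(0,1]^d$ put
\[
I(a)=\frac1d\sum_\ell a_\ell\int f_\ell^2 .
\]
In this appendix, constants may depend on $F$ and $\eta$.

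\begin{lemma}\label{lem:round}
Let $F$ be regular, $\eta\in(0,1)$ and $a\in(0,1]^d$. There is a random distribution $F^\omega$ with the following properties. Here $t(\omega)$ is the probability that two independent draws from $F^\omega$ tie in a uniformly chosen coordinate.
\begin{enumerate}
\item[(i)] Under $F^\omega$, all shifts with $0<\Delta_\ell\le a_\ell$ give the same joint law of the ranks in the trial, and they give $\theta=t(\omega)$.
\item[(ii)] The total variation distance between $F^{\otimes m}$ and the mixture $E_\omega(F^\omega)^{\otimes m}$ is at most $Cm^2\|a\|$.
\item[(iii)] We have $c\min_\ell a_\ell\le t(\omega)\le(1+Z)I(a)$, where $Z=Z(\omega)\ge0$ and $EZ\le2\eta$. Also $|\sigma^2(F^\omega)-\sigma^2(F)|\le2t(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\ell$ independently, take a Poisson process $\Pi_\ell$ on $\R$ with rate $1/(\eta a_\ell)$. Moving from left to right, keep a point if it lies more than $a_\ell$ beyond the last point kept. This is the classical type I counter. A point preceded by an empty interval of length $a_\ell$ is kept whatever happened earlier. Such points occur arbitrarily far to the left, so the rule is well defined.

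The kept points form a stationary renewal process. Its gaps, which we call cells, have lengths distributed as $a_\ell\xi$, where $\xi-1$ is exponential with mean $\eta$. Let $\omega$ denote the $d$ processes. Let $F^\omega$ be the law of $V\sim F$ after each coordinate is rounded up to the next kept point.

(i) All cells are longer than $a_\ell$. The shift therefore turns ties between the arms into wins and changes no other comparison.

(ii) Draw $V_1,\dots,V_m$ from $F$ and condition on them. Let $D_{i\ell}$ be half the distance from $V_{i\ell}$ to the nearest other value in coordinate $\ell$. The windows $(V_{i\ell}-D_{i\ell},V_{i\ell}+D_{i\ell})$ are disjoint as $i$ varies. Let $\Pi_{i\ell}$ agree with $\Pi_\ell$ inside the $i$th window and be a fresh Poisson process outside it. These processes are conditionally independent.

Let $O_{i\ell}$ be the distance by which $V_{i\ell}$ is rounded when $\Pi_{i\ell}$ is used. By stationarity, the vectors $O_i$ are i.i.d.\ and independent of the sample. Rounding moves $x$ no further than the first Poisson point beyond $x+a_\ell$, so $EO_{i\ell}\le2a_\ell$. By regularity, the joint law of the $V_i+O_i$ is within $Cm\|a\|$ of $F^{\otimes m}$ in total variation.

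The processes $\Pi_\ell$ and $\Pi_{i\ell}$ round $V_{i\ell}$ to the same point whenever two things happen: the left half of the window contains an empty interval of length $a_\ell$, and the right half contains a Poisson point beyond $V_{i\ell}+a_\ell$. This fails with conditional probability at most
\[
(1-e^{-1/\eta})^{\lfloor D_{i\ell}/a_\ell\rfloor}+e^{-(D_{i\ell}-a_\ell)_+/(\eta a_\ell)}\le Ce^{-cD_{i\ell}/a_\ell}.
\]
Since $f_\ell$ is bounded,
\[
Ee^{-cD_{i\ell}/a_\ell}\le(m-1)\,Ee^{-c|V_{1\ell}-V_{2\ell}|/(2a_\ell)}\le Cma_\ell .
\]
Summing over $i$ and $\ell$ proves (ii).

(iii) Let $\Lambda_\ell(x)\ge a_\ell$ be the length of the cell containing $x$. Its law is size-biased, so $E\Lambda_\ell(x)=a_\ell E\xi^2/E\xi\le a_\ell(1+2\eta)$. Cauchy--Schwarz on each cell gives
\[
t(\omega)=\frac1d\sum_\ell\sum_{\text{cells}}\Bigl(\int_{\text{cell}}f_\ell\Bigr)^2\le\frac1d\sum_\ell\int f_\ell(x)^2\Lambda_\ell(x)\,dx .
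\]
Writing the right side as $(1+Z)I(a)$ proves the upper bound. A fixed bounded interval of probability at least $1/2$ meets at most $C/a_\ell$ cells, so Cauchy--Schwarz also gives the lower bound.

Finally, rounding changes a sign comparison only when both values lie in one cell, and then by at most one. So it changes a patient's score $r$ by at most $t(\omega)$ in $L^1$. Since $|r|\le1$, it changes $\sigma^2$ by at most $2t(\omega)$.
\end{proof}

If $\sigma(F)>\sigma_0$, then (iii) and Markov's inequality give
\begin{equation}\label{eq:inclass}
\Pr\{F^\omega\notin\cF(\sigma_0)\}\le C\|a\|,
\end{equation}
where $C$ now also depends on $\sigma_0$.

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:one}}\label{app:minimax}

The upper bound in (a) follows from Theorem~\ref{thm:upper}, and the upper bound in (b) from \eqref{eq:sharp}. The upper bound in (c) follows from \eqref{eq:be}, which gives $\cP_N\ge\alpha-o(1)$ uniformly on $\cF(\sigma_0)$. It remains to prove the lower bounds.

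\subsection{A least favorable family}

Let $e_1,\dots,e_d$ be unit vectors in $\R^3$ that sum to zero, and let $U$ be uniform on the unit sphere. By Archimedes' theorem, each $U_\ell=\langle U,e_\ell\rangle$ is uniform on $[-1,1]$. Moreover $\sum_\ell U_\ell=0$. For a large $M$, let $F_{p,q}$ be the law of a vector equal to
\[
\begin{cases}
0&\text{with probability }p,\\
M(U_1,\dots,U_1)&\text{with probability }(1-p)q,\\
M(U_1,\dots,U_d)&\text{with probability }(1-p)(1-q).
\end{cases}
\]
As $M\to\infty$, $\theta\to p^2$ uniformly in $p$ and $q$. On the support,
\[
r(x)=\frac1d\sum_\ell\{(1-p)x_\ell/M+p\sgn x_\ell\}.
\]
The second component contributes $q(1-p^3)/3$ to $\sigma^2$, and the third contributes at most $p^2$. Hence $|\sigma^2-q/3|\le p^2$.

Fix $\eta\in(0,1/20]$. Put $q_0=3\sigma_0^2(1+3\eta)$, and define $p_0$ by $p_0^2\sqrt{3\kappa N/q_0}=s_*$. Restrict the parameters to $|p/p_0-1|\le\eta$ and $|q/q_0-1|\le\eta$. Then $q\le0.91$ and $p^2\le C\sigma_0/\sqrt N$.

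Suppose that $N\sigma_0^2\ge C_1$ for a large enough $C_1=C_1(\eta)$. Then $p^2\le\eta\sigma_0^2$, so $F_{p,q}\in\cF(\sigma_0)$. For large $M$, the bound \eqref{eq:be} gives
\begin{equation}\label{eq:psi}
|\cP_N(F_{p,q})-\psi(p,q)|\le\frac C{\sigma_0\sqrt N},\qquad \psi(p,q)=\Psi(s),\quad s=p^2\sqrt{3\kappa N/q}.
\end{equation}
Note that $p\,\partial_p\psi=2s\Psi'(s)$, $q\,\partial_q\psi=-s\Psi'(s)/2$ and $s=s_*\{1+O(\eta)\}$.

\subsection{Lower bounds in (a) and (b)}

Vary one of $p$ and $q$, call it $b$, and hold the other at its central value. The pilot can be generated from $m$ Bernoulli$(b)$ variables by a randomization that does not involve $b$. Apply the van Trees inequality \cite{gill} with the squared-cosine prior on $|b-b_0|\le\eta b_0$, whose Fisher information is less than $10/(\eta b_0)^2$. As $\psi$ is monotone in $b$, every estimator satisfies
\begin{equation}\label{eq:vt}
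\sup_bE(\hat\psi-\psi)^2\ge\frac{\min_b|\partial_b\psi|^2}{m\max_b\{b(1-b)\}^{-1}+10/(\eta b_0)^2}.
\end{equation}

For (a), take $\eta=1/20$. The right side of \eqref{eq:vt} is at least $c/(mb_0+1)$. Choose $b_0$ to be the smaller of $p_0\asymp(\sigma_0^2/N)^{1/4}$ and $q_0\asymp\sigma_0^2$. With \eqref{eq:psi}, this gives
\[
\cR^{1/2}\ge c\rho^{1/2}-\frac C{\sigma_0\sqrt N}.
\]
We have $\rho\ge\min\{1,1/(m\sigma_0^2)\}$. So the second term is at most half the first once $C_1$ is large and $m/N$ is small. This proves (a) when $N\sigma_0^2\ge C_1$.

If $N\sigma_0^2<C_1$, apply this result to the smaller class $\cF(\sqrt{C_1/N})$. After decreasing $c$, the condition $5\le m\le cN$ ensures that $\sqrt{C_1/N}\le1/2$ and that $\rho=1$ for that class. This completes (a).

For (b), vary $p$. Now $p_0\to0$ and $mp_0\to\infty$, so the right side of \eqref{eq:vt} equals
\[
\{1+O(\eta)+o(1)\}\frac{4s_*^2\Psi'(s_*)^2}{mp_0}
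=\{1+O(\eta)+o(1)\}\,4s_*^{3/2}\Psi'(s_*)^2\,\frac{(\kappa N/\sigma_0^2)^{1/4}}m .
\]
The error in \eqref{eq:psi} is negligible because $m\le N$. Letting $\eta\to0$ proves (b).

\subsection{Lower bound in (c)}

Rescaling the coordinates shows that $\cR$ does not depend on $\Delta$, so take $\Delta_\ell=1/N$. Let $F$ be a nonsingular normal law with correlations so close to one that $\sigma^2(F)>1/4$. Then $\theta(F)=O(1/N)$, and $\cP_N(F)\to\alpha$ by \eqref{eq:be}.

Apply Lemma~\ref{lem:round} with $\eta=1/2$ and $a_\ell=1/(mN^{1/4})$. Then $m^2\|a\|\to0$ and $a_\ell\sqrt N\to\infty$. By (i), (iii) and \eqref{eq:cheb}, $\cP_N(F^\omega)\to1$ uniformly in $\omega$. By (ii), the means of any $[0,1]$-valued estimator under $F$ and under the mixture differ by $o(1)$. In view of \eqref{eq:inclass}, its maximal absolute bias over $\cF(\sigma_0)$ is at least $(1-\alpha)/2-o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:one}}

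For the lower bounds in (a) and (b), take $q=q_0=1$ and vary $p$. The third component of $F_{p,q}$ is then absent, so the construction works for $d=1$. The lower bound in (c) is unchanged.

For the upper bounds, let $p_j$ be the atom masses of $F$. Then $\sigma^2=(1-\sum p_j^3)/3$ and $\theta\ge\sum p_j^2$, so $\sigma^2\ge(1-\theta)/3$. If $\theta\le N^{-1/8}$, the previous upper bounds apply with $\sigma_0^2=(1-N^{-1/8})/3$.

If $\theta>N^{-1/8}$, then $1-\cP_N\le CN^{-3/4}$ by \eqref{eq:cheb}. By \eqref{eq:root}, $\Pr(\tilde\theta<\theta/2)\le CN^{1/16}/m$. Outside this event, $1-\tilde\cP\le CN^{-3/4}$ because $\tilde\sigma\le1$. The risk at such $F$ is therefore $o(N^{1/4}/m)$ for $m\le N$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We may assume that $\hat\beta\in[0,1]$. Let $\varrho$ be its maximal risk. For $u\in(0,1]$, put $\hat\beta_u=\hat\beta(V_1/u,\dots,V_m/u)$. Ranks and the class $\cF(\sigma_0)$ are invariant under rescaling. So $\hat\beta_u$ estimates $\beta(G,u\Delta)$ with the same maximal risk $\varrho$.

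Apply Lemma~\ref{lem:round} with $a=\Delta$ and $\eta=1/2$. By (i), the number $\bar\beta=E_\omega\beta(F^\omega,u\Delta)$ does not depend on $u\in(0,1]$. The mean of $\hat\beta_u$ under $F$ is within $\varrho$ of $\beta(F,u\Delta)$. By \eqref{eq:inclass}, its mean under the mixture is within $\varrho+C\|\Delta\|$ of $\bar\beta$. By (ii), these two means differ by at most $Cm^2\|\Delta\|$. Hence
\[
|\beta(F,u\Delta)-\bar\beta|\le2\varrho+Cm^2\|\Delta\|\qquad(0<u\le1).
\]
As $u\to0$ with the group sizes fixed, regularity gives $\beta(F,u\Delta)\to\beta(F,0)$. Comparing this limit with the case $u=1$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

\subsection{Reliability}

Let $\theta_B=E\tilde\theta_B$. This is the effect of the random shift $BU\Delta$, with $U$ uniform on $[0,1]$, so Theorem~\ref{thm:root} applies to $\tilde\theta_B$. We claim that, for every $F$,
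\begin{equation}\label{eq:grid}
\theta\ge\theta_B/B .
\end{equation}
This is a variant of the inequality of Alon and Yuster \cite{alon}, and it has a short direct proof.

Partition the $\ell$th axis into half-open intervals of length $B\Delta_\ell$, with a uniformly random origin. Divide each interval into $B$ equal half-open pieces. By Cauchy--Schwarz, the chance that two independent draws share a piece is at least $1/B$ times the chance that they share an interval. Points that share a piece are less than $\Delta_\ell$ apart. Averaged over the origin, two points $u,v$ share an interval with probability $\{1-|u-v|/(B\Delta_\ell)\}_+$. Averaging over $\ell$ gives \eqref{eq:grid}.

By \eqref{eq:root} and Markov's inequality, each of $\tilde\theta^{1/4}$, $\tilde\theta_B^{1/4}$ and $\tilde\sigma$ misses its target by more than $\epsilon_m$ with probability at most $\gamma/3$. If none of them does, then $\theta_-\le\theta$ and $\tilde\sigma+\epsilon_m\ge\sigma$. A shift always has $\theta>0$, so \eqref{eq:nstar} gives $\tilde N\ge N_0+C_0/\theta\ge N^*$. This proves (a).

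\subsection{Above the threshold}

Under the conditions of (b), the bound \eqref{eq:nstar} gives $\theta\to0$ and $N^*\sim N_0\asymp\theta^{-2}$. Hence $m^{-1/2}=o(\theta^{1/4})$. By \eqref{eq:root},
\[
\tilde\theta^{1/4}-\epsilon_m=\theta^{1/4}\{1+o_p(1)\}.
\]
By \eqref{eq:root} and \eqref{eq:grid}, the last term in the maximum defining $\theta_-^{1/4}$ is at most $\theta^{1/4}\{1+o_p(1)\}$. So $\theta_-/\theta\to1$ in probability. Also $(\tilde\sigma+\epsilon_m)/\sigma\to1$ in probability, and (b) follows.

\subsection{Below the threshold}

Since $f_\ell\in L^2$, the difference $V_{1\ell}-V_{2\ell}$ has a continuous density whose value at zero is $\int f_\ell^2$. Therefore $\theta\sim2I(\Delta)$, and \eqref{eq:nstar} gives
\begin{equation}\label{eq:nsmooth}
N^*(F)\sim\frac{\zeta^2\sigma^2(F)}{4\kappa I(\Delta)^2}\asymp\delta^{-2}.
\end{equation}
The assumption on $m$ thus means that $m^2\delta\to0$.

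It follows that $\Pr(\tilde\theta>0)\le m^2\theta\to0$. Also $B\delta\asymp1/m\to0$, so $\theta_B\sim B\,I(\Delta)\asymp1/m$ and $m^{-1/2}=o(\theta_B^{1/4})$. By \eqref{eq:root}, $\theta_-/I(\Delta)\to1$ in probability. Comparing with \eqref{eq:nsmooth}, we find that $\tilde N/N^*\to4$ in probability.

For the lower bound, choose $\eta>0$ so small that $4/(1+\sqrt\eta)^2>4-\varepsilon$. Apply Lemma~\ref{lem:round} with $a=\Delta$. The event $\{Z\le\sqrt\eta\}$ has probability at least $1-2\sqrt\eta$. On this event, uniformly in $\omega$,
\[
0<\theta(F^\omega)\le(1+\sqrt\eta)I(\Delta),\qquad \sigma^2(F^\omega)=\sigma^2(F)+O(\delta).
\]
By \eqref{eq:nstar} and \eqref{eq:nsmooth}, these imply $N^*(F^\omega)\ge(4-\varepsilon)N^*(F)$ for all small $\delta$.

A reliable rule satisfies $\hat N\ge N^*(F^\omega)$ with probability at least $1-\gamma$ under each $F^\omega$. Under the mixture, the event $\{\hat N\ge(4-\varepsilon)N^*(F)\}$ therefore has probability at least $1-\gamma-2\sqrt\eta$. By Lemma~\ref{lem:round}(ii), its probability under $F$ differs from that under the mixture by $O(m^2\delta)=o(1)$. Letting $\delta\to0$ and then $\eta\to0$ proves (c). \qed

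\end{document}
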